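# Concentration of discrepancy-based approximate Bayesian computation via a single witness function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) is often run with an integral probability semimetric between the empirical distributions of observed and simulated data. Legramanti, Durante and Alquier (2025) proved that the resulting posterior concentrates, with explicit constants, when the class of functions defining the semimetric is bounded and has vanishing Rademacher complexity. Their proof relies on an exponential deviation inequality for the supremum of an empirical process. We give a shorter, self-contained proof of the full theorem that needs no such inequality. A distant parameter is ruled out by one function of the class, so the only exponential bound concerns an average of independent real variables. A nearby parameter is handled by a first moment. The same idea removes the Rademacher term from the limiting support at a fixed threshold, and it covers some discrepancies whose Rademacher complexity does not vanish.

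*MSC2020 subject classifications:* 62F15, 62E20.

*Keywords:* ABC, integral probability semimetrics, posterior concentration, Rademacher complexity, witness function.

## 1. Introduction

When a model can be simulated but its likelihood cannot be evaluated, ABC draws parameters from the prior and keeps those whose simulated data fall within a threshold of the observations. Many versions compare the two empirical distributions directly, for instance through the maximum mean discrepancy (Park, Jitkrittum and Sejdinovic, 2016) or the Wasserstein distance (Bernton et al., 2019). Their large-sample theory addresses two questions. For a fixed threshold, it asks where the limiting posterior is supported (Jiang, Wu and Wong, 2018). For a shrinking threshold, it asks how fast the posterior concentrates.

The standard approach to the second question is due to Frazier et al. (2018), and was adapted to discrepancies by Bernton et al. (2019) and Nguyen et al. (2020). The posterior mass of distant parameters is written as a ratio. A prior mass condition bounds the denominator. The triangle inequality reduces the numerator to a tail probability for the distance between a simulated sample and its population counterpart. The same reduction appears in the nonparametric theory of Nguyen (2026), while Ridgway (2017) assumes exponential moment bounds for such distances.

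Legramanti, Durante and Alquier (2025), henceforth LDA, made this approach explicit for integral probability semimetrics (IPS). Their main concentration result, Theorem 3.3, is proved by three applications of a uniform deviation inequality (their Lemma 2.6, taken from Wainwright, 2019, Theorem 4.10). That inequality combines symmetrization with the bounded differences inequality of McDiarmid (1989), whose usual proof requires a martingale decomposition and the Azuma–Hoeffding inequality.

In this article we prove the theorem of LDA without the uniform deviation inequality or the martingale argument behind it. The reason this is possible is that acceptance requires the two samples to agree, up to the threshold, on *every* function in the class. An upper bound on the probability of acceptance therefore needs only *one* function, and this function can be chosen before the synthetic data are drawn. The whole class matters only for the lower bound and for the observed sample, and there Markov's inequality suffices. The complete proof is in Appendix A.1, including the scalar exponential bound and the symmetrization step.

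The tools are classical. We keep the ratio argument and the division of the threshold into thirds from Frazier et al. (2018) and LDA. The scalar bound is that of Hoeffding (1963), and symmetrization is textbook material (e.g., Wainwright, 2019, Chapter 4). Enclosing a convex set in a half-space is a standard step in large deviations (Csiszár, 1984; Dembo and Zeitouni, 1998), and large deviation approximations of ABC-type likelihoods appear in Miller and Dunson (2019) and Viscardi, Boreale and Corradi (2021). Closest in spirit is Baraud (2024), who builds a different kind of posterior from tests based on single functions and thereby avoids suprema of empirical processes. Our contribution is the observation that one function yields the theorem of LDA with its exact constants. We know of no earlier proof along these lines.

Section 2 states two elementary lemmas, Section 3 gives the results for the ABC posterior, and Section 4 discusses their scope. All proofs are in Appendix A.

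## 2. Integral probability semimetrics and witness functions

Let $\mathcal P(\mathcal Y)$ be the set of probability measures on the sample space $\mathcal Y$. We write $\mu f=\int f\,d\mu$, and $\hat\mu_x=n^{-1}\sum_{i=1}^n\delta_{x_i}$ for the empirical distribution of a sample $x_{1:n}$. Fix a class $\mathfrak F$ of measurable real functions on $\mathcal Y$. As in LDA, suprema over $\mathfrak F$ are understood to be measurable.

**Definition 2.1** (IPS; Müller, 1997). The semimetric generated by $\mathfrak F$ is
$$\mathcal D(\mu,\nu)=\sup_{f\in\mathfrak F}|\mu f-\nu f|.$$

**Definition 2.2** (Rademacher complexity). Let $x_{1:n}$ be i.i.d. from $\mu$, and let $\epsilon_{1:n}$ be independent uniform signs, independent of $x_{1:n}$. Set
$$\mathfrak R_n=\sup_{\mu\in\mathcal P(\mathcal Y)}\mathbb E\sup_{f\in\mathfrak F}\Big|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Big|.$$

Consider a model $\{\mu_\theta:\theta\in\Theta\}$, a prior $\pi$, observed data $y_{1:n}$ and a threshold $\varepsilon$. Given $\theta$, the synthetic data $z_{1:n}$ are drawn i.i.d. from $\mu_\theta$, independently of $y_{1:n}$. With $y_{1:n}$ held fixed, define the acceptance probabilities
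$$p_n(\theta)=\mathbb P_{z_{1:n}}\big[\mathcal D(\hat\mu_z,\hat\mu_y)\le\varepsilon\big],\qquad p_n=\int_\Theta p_n(\theta)\,\pi(d\theta).$$
When $p_n>0$, the ABC posterior is
$$\pi_n^{(\varepsilon)}(A)=\frac1{p_n}\int_Ap_n(\theta)\,\pi(d\theta).\tag{1}$$

The next two lemmas control the denominator and the numerator of (1), respectively. In both, $x_{1:n}$ is i.i.d. from $\mu$, and $\|f\|_\infty\le b$ for all $f\in\mathfrak F$.

**Lemma 2.3** (Symmetrization). $\ \mathbb E\,\mathcal D(\hat\mu_x,\mu)\le2\mathfrak R_n$.

**Lemma 2.4** (Witness bound). *Let $\nu\in\mathcal P(\mathcal Y)$ be fixed and let $\varepsilon,t\ge0$. If $\mathcal D(\mu,\nu)>\varepsilon+t$, then*
$$\mathbb P\big[\mathcal D(\hat\mu_x,\nu)\le\varepsilon\big]\le e^{-nt^2/(2b^2)}.$$

Lemma 2.4 is Hoeffding's inequality for one function that separates $\mu$ from $\nu$, called a *witness* in the kernel literature (Gretton et al., 2012). It holds however rich $\mathfrak F$ is, even when $\mathcal D(\hat\mu_x,\mu)$ does not tend to zero.

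## 3. Asymptotic properties of the ABC posterior

Write $d(\theta)=\mathcal D(\mu_\theta,\mu^*)$ and $\varepsilon^*=\inf_{\theta\in\Theta}d(\theta)$, where $\mu^*$ is the law of the data. The model may be misspecified. The assumptions are those of LDA:

- **(I)** $y_1,y_2,\ldots$ are independent with common law $\mu^*$.
- **(II)** For some $L,c_\pi,u_0>0$, we have $\pi\{d\le\varepsilon^*+u\}\ge c_\pi u^L$ whenever $0<u\le u_0$.
- **(III)** For some $b>0$, every $f\in\mathfrak F$ satisfies $\|f\|_\infty\le b$.
- **(IV)** $\mathfrak R_n\to0$.

Section 3.1 treats a fixed threshold. Section 3.2 contains the main theorem and does not depend on Section 3.1.

### 3.1. Limiting behavior at a fixed threshold

Let $c_{\mathfrak F}=4\limsup_n\mathfrak R_n$ and $\tilde\varepsilon=\inf\{u>0:\pi\{d\le u\}>0\}$. For $\varepsilon>\tilde\varepsilon+c_{\mathfrak F}$, Theorem 3.1 of LDA places the posterior asymptotically in the set $\{d\le\varepsilon+4\mathfrak R_n\}$. Arguing with one function at a time shows that the term $4\mathfrak R_n$ can be dropped, whether or not (IV) holds.

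**Proposition 3.1.** *Assume (I) and (III), and fix $\varepsilon>0$. Almost surely,*
$$\pi\{d<\varepsilon-c_{\mathfrak F}\}\le\liminf_np_n\le\limsup_np_n\le\pi\{d\le\varepsilon\}.\tag{2}$$
*If $\varepsilon>\tilde\varepsilon+c_{\mathfrak F}$, then almost surely the ABC posterior is well defined for large $n$, and $\pi_n^{(\varepsilon)}\{d\le\varepsilon\}\to1$.*

We state (2) with limits because the explicit remainder $e^{-\sqrt n/(2b^2)}$ in Theorem 3.1 of LDA can fail. Take $\mathcal Y=\{0,1\}$, $\mathfrak F=\{x\mapsto x\}$, $\mu^*=\delta_0$, $\mu_\theta=\mathrm{Bernoulli}(\theta)$ and $\varepsilon=1/2$, so that $c_{\mathfrak F}=0$. Under the uniform prior, $\sum_iz_i$ is uniform on $\{0,\dots,n\}$. Hence $p_n-\pi\{d\le\varepsilon\}=1/(2n+2)$ for even $n$. Under the prior $\delta_{1/2}$ we have $p_n\to1/2$, so the strict inequality inside the first term of (2) is also needed.

### 3.2. Concentration at a shrinking threshold

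Inequality (4) below is Theorem 3.3 of LDA. It follows from the finite-sample bound (3).

**Theorem 3.2.** *Assume (I)–(IV). Let $\bar\varepsilon_n>0$ satisfy $\bar\varepsilon_n\to0$ and $\mathfrak R_n/\bar\varepsilon_n\to0$. For every $n$ such that $12\mathfrak R_n\le\bar\varepsilon_n\le3u_0$, the following holds with $\mathbb P_{y_{1:n}}$-probability at least $1-6\mathfrak R_n/\bar\varepsilon_n$. The ABC posterior with threshold $\varepsilon^*+\bar\varepsilon_n$ is well defined and, for all $t\ge0$,*
$$\pi_n^{(\varepsilon^*+\bar\varepsilon_n)}\Big\{\theta:d(\theta)>\varepsilon^*+\frac{4\bar\varepsilon_n}3+t\Big\}\le\frac{2\cdot3^L}{c_\pi\bar\varepsilon_n^L}\,e^{-nt^2/(2b^2)}.\tag{3}$$
*In particular, with $\mathbb P_{y_{1:n}}$-probability tending to one,*
$$\pi_n^{(\varepsilon^*+\bar\varepsilon_n)}\Big\{\theta:d(\theta)>\varepsilon^*+\frac{4\bar\varepsilon_n}3+2\mathfrak R_n+\Big(\frac{2b^2}n\log\frac n{\bar\varepsilon_n^L}\Big)^{1/2}\Big\}\le\frac{2\cdot3^L}{c_\pi n},\tag{4}$$
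*and this remains true without the term $2\mathfrak R_n$.*

LDA also assume $n\bar\varepsilon_n^2\to\infty$, which the proof does not use. Their variant with a general sequence $M_n>1$ is (3) with $t^2=(2b^2/n)\log(M_n/\bar\varepsilon_n^L)$.

The uniformity of their result is preserved as well. The range of $n$, the probability guarantee and the right side of (3) depend on the model and on $\mu^*$ only through the constants in (II). Moreover, (3) is proved on the event $\{\mathcal D(\hat\mu_y,\mu^*)\le\bar\varepsilon_n/3\}$, which is the event used by LDA. Any sharper estimate of its probability therefore carries over, although the theorem requires none.

### 3.3. Role of the assumptions

Distant parameters are excluded through (III), with no reference to $\mathfrak R_n$. Consequently, (IV) can be replaced by a condition near the best-fitting distributions. Define
$$r_n=\sup\big\{\mathbb E\,\mathcal D(\hat\mu_x,\mu):\ \mu=\mu^*,\text{ or }\mu=\mu_\theta\text{ with }d(\theta)\le\varepsilon^*+u_0\big\},$$
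where $x_{1:n}$ is i.i.d. from $\mu$.

**Corollary 3.3.** *Under (I)–(III) alone, Theorem 3.2 holds with $\mathfrak R_n$ replaced throughout by $r_n/2$.*

**Example 3.4** (Total variation for counts). Let $\mathcal Y=\{0,1,2,\dots\}$ and $\mathfrak F=\{f:\|f\|_\infty\le1\}$, so that $\mathcal D(\mu,\nu)=\sum_k|\mu(k)-\nu(k)|$. A sample from the uniform law on $N$ points has no ties with probability tending to one as $N\to\infty$, and $\mathfrak F$ then fits any signs. Thus $\mathfrak R_n=1$ for all $n$, and (IV) fails.

Now take $\mu_\theta=\mathrm{Poisson}(\theta)$ for $\theta>0$, let $\mu^*=\mu_{\theta^*}$, and let the prior have a density that is positive and continuous at $\theta^*$. Coupling two Poisson variables through an independent Poisson increment gives $d(\theta)\le2|\theta-\theta^*|$. So (II) holds with $L=1$ and some $u_0\le1$. Since $d(\theta)\to2$ as $\theta\to\infty$, the set $\{d\le u_0\}$ lies in some interval $(0,K]$. The bound $\mathbb E|\hat\mu_x(k)-\mu(k)|\le(\mu(k)/n)^{1/2}$ then gives
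$$r_n\le n^{-1/2}\sum_{k\ge0}(K^k/k!)^{1/2}=O(n^{-1/2}).$$
By Corollary 3.3, the choice $\bar\varepsilon_n=(\log n/n)^{1/2}$ yields concentration at rate $(\log n/n)^{1/2}$.

## 4. Discussion

Posterior concentration requires that good parameters are accepted with moderate probability and bad parameters with very small probability. The first requirement involves the whole class $\mathfrak F$, but needs only a first moment. The second needs an exponential bound, but involves only one function. A uniform exponential inequality meets both requirements at once and is stronger than either needs.

This separation may also help with unbounded classes and dependent data, which LDA treat by separate arguments. The witness step there would call for a tail bound on a single sample average. We have not pursued these extensions.

## Appendix A. Proofs

### A.1. Proofs of the lemmas and of the main theorem

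**Proof of Lemma 2.3.** Let $x'_{1:n}$ be an independent copy of $x_{1:n}$. Then
$$\mathbb E\,\mathcal D(\hat\mu_x,\mu)\le\mathbb E\sup_{f\in\mathfrak F}\Big|\frac1n\sum_i[f(x_i)-f(x_i')]\Big|=\mathbb E\sup_{f\in\mathfrak F}\Big|\frac1n\sum_i\epsilon_i[f(x_i)-f(x_i')]\Big|\le2\mathfrak R_n.$$
The three steps use Jensen's inequality, the invariance of the joint law under swapping $x_i$ and $x_i'$, and the triangle inequality. ∎

**Proof of Lemma 2.4.** Choose $f\in\mathfrak F\cup(-\mathfrak F)$ with $\nu f-\mu f>\varepsilon+t$. If $\mathcal D(\hat\mu_x,\nu)\le\varepsilon$, then
$$\hat\mu_xf\ge\nu f-\varepsilon>\mu f+t.$$
The claim is now Hoeffding's inequality for this one function, whose proof we recall. The function $\psi(\lambda)=\log\mu(e^{\lambda f})$ satisfies $\psi(0)=0$, $\psi'(0)=\mu f$ and $\psi''(\lambda)\le\mu(f^2e^{\lambda f})/\mu(e^{\lambda f})\le b^2$. Hence $\psi(\lambda)\le\lambda\,\mu f+\lambda^2b^2/2$. Markov's inequality for $e^{\lambda\sum_if(x_i)}$, with $\lambda=t/b^2$, gives
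$$\mathbb P[\hat\mu_xf>\mu f+t]\le e^{n[\psi(\lambda)-\lambda\mu f-\lambda t]}\le e^{-nt^2/(2b^2)}.\qquad∎$$

**Proof of Theorem 3.2.** Put $\eta=\bar\varepsilon_n/3$, so that the threshold is $\varepsilon=\varepsilon^*+3\eta$. By Lemma 2.3 and Markov's inequality, for every $\mu$,
$$\mathbb P[\mathcal D(\hat\mu_x,\mu)>\eta]\le6\mathfrak R_n/\bar\varepsilon_n\le1/2.\tag{5}$$
In particular, $\mathcal D(\hat\mu_y,\mu^*)\le\eta$ with the stated probability. Fix such a sample $y_{1:n}$.

*Nearby parameters.* If $d(\theta)\le\varepsilon^*+\eta$, the triangle inequality shows that $\theta$ is accepted whenever $\mathcal D(\hat\mu_z,\mu_\theta)\le\eta$. So $p_n(\theta)\ge1/2$ by (5), and $p_n\ge c_\pi\eta^L/2>0$ by (II).

*Distant parameters.* If $d(\theta)>\varepsilon^*+4\eta+t$, then $\mathcal D(\mu_\theta,\hat\mu_y)\ge d(\theta)-\eta>\varepsilon+t$. So $p_n(\theta)\le e^{-nt^2/(2b^2)}$, by Lemma 2.4 with $\mu=\mu_\theta$ and $\nu=\hat\mu_y$.

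Inserting these two bounds into (1) gives (3). For large $n$, take $t=[(2b^2/n)\log(n/\bar\varepsilon_n^L)]^{1/2}$. This gives (4) without the term $2\mathfrak R_n$, and adding that term only shrinks the set. ∎

The witness is chosen after $\theta$ and $y_{1:n}$ are fixed, and only the resulting bound on $p_n(\theta)$ is integrated. No measurable selection is needed.

### A.2. Proofs of the remaining results

**Proof of Proposition 3.1.** Let $x_1,x_2,\dots$ be i.i.d. from $\mu$, and fix $m\ge1$. For $n\ge m$, split $x_{1:n}$ into $k=\lfloor n/m\rfloor$ consecutive blocks of length $m$ and a remainder. Let $\hat\mu^{(j)}$ be the empirical distribution of block $j$. Then
$$\mathcal D(\hat\mu_x,\mu)\le\frac1k\sum_{j=1}^k\mathcal D(\hat\mu^{(j)},\mu)+\frac{2bm}n.$$
This use of subadditivity is classical (cf. Steele, 1978). The strong law of large numbers and Lemma 2.3 give $\limsup_n\mathcal D(\hat\mu_x,\mu)\le2\mathfrak R_m$ almost surely. Since $m$ is arbitrary, this upper limit is almost surely at most $c_{\mathfrak F}/2$.

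Now fix $\theta$, and realize the synthetic samples as initial segments of one i.i.d. sequence from $\mu_\theta$. For each $f\in\mathfrak F$, the strong law gives
$$\liminf_n\mathcal D(\hat\mu_z,\hat\mu_y)\ge|\mu_\theta f-\mu^*f|\quad\text{almost surely}.$$
Apply this along a sequence of functions for which the right side tends to $d(\theta)$. Together with the previous paragraph and the triangle inequality, this yields, almost surely,
$$d(\theta)\le\liminf_n\mathcal D(\hat\mu_z,\hat\mu_y)\le\limsup_n\mathcal D(\hat\mu_z,\hat\mu_y)\le d(\theta)+c_{\mathfrak F}.\tag{6}$$

By Fubini's theorem, for almost every observed sequence, (6) holds for almost every $(\theta,z_1,z_2,\dots)$. The acceptance indicator is then eventually one if $d(\theta)<\varepsilon-c_{\mathfrak F}$, and eventually zero if $d(\theta)>\varepsilon$. By dominated convergence,
$$\int_{\{d<\varepsilon-c_{\mathfrak F}\}}p_n(\theta)\,\pi(d\theta)\to\pi\{d<\varepsilon-c_{\mathfrak F}\},\qquad\int_{\{d>\varepsilon\}}p_n(\theta)\,\pi(d\theta)\to0.$$
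These limits imply (2). If $\varepsilon-c_{\mathfrak F}>\tilde\varepsilon$, the first limit is positive, and (1) gives $\pi_n^{(\varepsilon)}\{d>\varepsilon\}\to0$. ∎

**Proof of Corollary 3.3.** The proof of Theorem 3.2 applies (5) only to $\mu^*$ and to those $\mu_\theta$ with $d(\theta)\le\varepsilon^*+\eta$, where $\eta\le u_0$. For these laws, Markov's inequality gives (5) with $r_n/2$ in place of $\mathfrak R_n$. The rest of the proof is unchanged. ∎

## References

Baraud, Y. (2024). From robust tests to Bayes-like posterior distributions. *Probab. Theory Related Fields* **188**. arXiv:2107.12011.

Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. *J. R. Stat. Soc. Ser. B* **81** 235–269.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* **12** 768–793.

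Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Frazier, D. T., Martin, G. M., Robert, C. P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* **105** 593–607.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* **13** 723–773.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Jiang, B., Wu, T.-Y. and Wong, W. H. (2018). Approximate Bayesian computation with Kullback–Leibler divergence as data discrepancy. *AISTATS* 1711–1721.

Legramanti, S., Durante, D. and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. *Ann. Statist.* **53** 37–60. arXiv:2206.06991.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge University Press.

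Miller, J. W. and Dunson, D. B. (2019). Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.* **114** 1113–1125.

Müller, A. (1997). Integral probability metrics and their generating classes of functions. *Adv. in Appl. Probab.* **29** 429–443.

Nguyen, H. D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

Nguyen, H. D., Arbel, J., Lü, H. and Forbes, F. (2020). Approximate Bayesian computation via the energy statistic. *IEEE Access* **8** 131683–131698.

Park, M., Jitkrittum, W. and Sejdinovic, D. (2016). K2-ABC: Approximate Bayesian computation with kernel embeddings. *AISTATS* 398–407.

Ridgway, J. (2017). Probably approximate Bayesian computation: Nonasymptotic convergence of ABC under misspecification. arXiv:1707.05987.

Steele, J. M. (1978). Empirical discrepancies and subadditive processes. *Ann. Probab.* **6** 118–127.

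Viscardi, C., Boreale, M. and Corradi, F. (2021). Weighted approximate Bayesian computation via Sanov's theorem. *Comput. Statist.* **36** 2719–2753.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.
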